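# An exact stability criterion for the unreliable $M/G/1$ retrial queue with two-way communication and arbitrary retrial times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a call center with redialing customers is usually judged from its load alone. This paper treats a single server with Poisson input that places outgoing calls when idle and may fail while working. Service and repair times have finite means. Each blocked call retries after independent positive intervals with an arbitrary common distribution $F$, lattice or not. We prove that the system is stable if and only if the incoming load is below one and
$$\int_0^\infty \mathrm E\big[\min\{1,X^2(1-F(t))\}\big]\,dt<\infty$$
for every service or repair time $X$ that occurs in the model. Otherwise the orbit size, starting from an empty system, tends to infinity in probability. Heavy tails can therefore cause instability at any load, even when all means are finite. For the stable system we decide when the mean orbit size is finite, and show that server availability and failure frequency do not depend on $F$.

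**Keywords:** Retrial queue · General retrial times · Server breakdown · Two-way communication · Stability · Heavy tails

**Mathematics Subject Classification:** 60K25 · 60K05

## 1 Introduction

An operator in a blended call center answers incoming calls and uses spare time for outgoing ones. Callers who cannot get through wait in an orbit and dial again. Most models take the time between attempts to be exponential, so that the orbit is described by its size. This excludes automatic redialing at a fixed interval, as well as customers who occasionally stay away for very long. Without the exponential assumption each waiting call carries its own clock, and a large orbit need not produce an early attempt.

For exponential retrials, Artalejo and Phung-Duc (2013) solved the $M/G/1$ model with two-way communication. Senthil Kumar, Dadlani and Kim (2015) added breakdowns and showed that stability is equivalent to $\sigma_1<1$, where $\sigma_1$ is the incoming load including repairs. Morozov and Phung-Duc (2017) and Morozov and Rogozin (2022) established load conditions for multiclass systems by regenerative arguments, the latter also with outgoing calls.

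Beyond the exponential case, Liang and Kulkarni (1993) showed by example that the load condition does not suffice for every single-server retrial queue. They proved that it does when interarrival and retrial times are finite Erlang mixtures. He, Li and Zhao (2000) proved it necessary and sufficient for the $BMAP/PH/s/s+K$ queue with phase-type retrials. Koba and Kovalenko (2004), as reported by Kernane (2008), obtained sufficiency in the $M/G/1$ queue for non-lattice retrial laws satisfying an additional estimate. Nekrasova (2022) derived sufficient conditions for general retrials from Lorden's inequality, a bound involving second moments. Theorem 1 of the preprint of Kernane (2008) asserts that the load condition suffices for any retrial density; Sect. 5 shows that a further hypothesis is needed. Several of these works allow more servers or more general input than we do. We know of no necessary and sufficient condition for arbitrary service and retrial laws, even for the reliable $M/G/1$ queue without outgoing calls.

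The aim of this paper is to give such a condition for the model of Senthil Kumar et al. (2015) with an arbitrary retrial law. It contains their criterion, and it adds a second requirement that is invisible for exponential retrials. While the server is held for a time $x$, order $x$ calls join the orbit and together draw order $x^2$ retrial intervals. The system cannot empty before the longest of these has expired. We prove that, for $\sigma_1<1$, this is the only obstruction to stability. The proof draws on the fluid-limit method (Rybko and Stolyar 1992; Dai 1995) and on drift over state-dependent horizons (Meyn and Tweedie 1994). Its last step, from recurrent visits of a bounded set to a finite mean cycle, follows the regenerative works cited above.

Sect. 2 describes the model. Sect. 3 states and proves the criterion. Performance and reliability measures are treated in Sect. 4 and examples in Sect. 5. Sect. 6 concludes.

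## 2 System model formulation

Incoming calls (type $i=1$) arrive in a Poisson process of rate $\lambda>0$. An outgoing call (type $i=2$) starts at each point of a Poisson process of rate $\alpha\ge0$ that finds the server idle. A type-$i$ call needs a service time $S_i>0$. During this service the server fails at rate $\beta_i\ge0$. Each failure takes a repair time distributed as $R_i$, after which service resumes. The $k$th moments of $S_i$ and $R_i$ are $\mu_{i,k}$ and $\gamma_{i,k}$, and only the first moments are assumed finite.

Let $B_i$ be the *holding time* of a type-$i$ call, that is, its service time plus its repairs. Put
$$\rho_i=1+\beta_i\gamma_{i,1},\qquad b_i=\mathrm E B_i=\rho_i\mu_{i,1},\qquad \sigma_1=\lambda b_1,\qquad \sigma_2=\alpha b_2,\qquad P_0=\frac{1-\sigma_1}{1+\sigma_2}.$$
Let $\mathcal D$ be the list of durations that occur: $S_1$; $R_1$ if $\beta_1>0$; $S_2$ if $\alpha>0$; and $R_2$ if $\alpha\beta_2>0$. When $\alpha=0$ the type-2 data are irrelevant, and we set them equal to the type-1 data.

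Each incoming call has its own i.i.d. sequence of retrial intervals, distributed as a variable $A$ with law $F$ on $(0,\infty)$. We write $\bar F=1-F$ and $m=\mathrm EA\le\infty$. The *schedule* of a call is the renewal process with these intervals that starts at its arrival. The call enters service at the first scheduled time at which the server is free, and is in orbit until then. Holding times are assigned in order of service, and all primitive sequences are independent. At a tie, a completion is processed first and attempts follow in a fixed order of the calls.

Let $N(t)$ be the orbit size and $V(t)$ the remaining holding time, both right-continuous. The server is idle when $V(t)=0$. Its state $C(t)$ equals $0$ when idle, $i$ when serving a type-$i$ call, and $i+2$ when under repair during such a call. We reveal holding times and retrial intervals when they begin. Then $V(t)$ and the residual retrial times form a Markov process. Since failed attempts have no effect, we have the following *deletion property*.

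**(D)** The schedules of the calls in orbit at time $t$ avoid the idle times in $[0,t]$. Deleting any of these calls leaves $V$ unchanged on $[0,t]$.

Unless stated otherwise the system starts empty, with $N=V=0$. Let $\tau$ be the time of its first return to this state. The system is called *stable* if $\mathrm E\tau<\infty$. A cycle begins with an independent exponential time of rate $\lambda+\alpha$, so the key renewal theorem gives
$$P_\emptyset(t):=\Pr[N(t)=V(t)=0]\longrightarrow\frac1{(\lambda+\alpha)\mathrm E\tau},\tag{1}$$
with limit $0$ if $\mathrm E\tau=\infty$.

Let $U=\sum_{j\ge0}F^{*j}$ and $u_1=U([0,1])$. For every bounded interval $H$, of length $|H|$, and every $x\ge0$,
$$U(H)\le u_1(|H|+1),\qquad U([0,x])\ge\max\{1,x/m\}.\tag{2}$$
See Asmussen (2003, Chaps. V and VI) for these facts and the other standard renewal results used below. The letter $\kappa$ denotes finite constants that may change from line to line.

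## 3 Stability and steady-state distribution

For a nonnegative random variable $X$ define
$$J(X)=\int_0^\infty\mathrm E\big[\min\{1,X^2\bar F(t)\}\big]\,dt .$$

**Theorem 1.** *The system of Sect. 2 is stable if and only if*
$$\lambda\mu_{1,1}(1+\beta_1\gamma_{1,1})<1\qquad\text{and}\qquad J(X)<\infty\ \text{ for every }X\in\mathcal D.\tag{3}$$
*If (3) holds, the law of $(C(t),N(t))$ converges in total variation to a probability distribution. If (3) fails, $N(t)\to\infty$ in probability.*

Sufficiency is proved in Sects. 3.1–3.3, necessity in Sect. 3.4, and the limit statements in Sect. 3.5. Condition (3) does not depend on the unit of time. If $F$ is arithmetic, that is, concentrated on the multiples of a positive number, we therefore take its span to be $1$.

### 3.1 Preliminary lemmas

**Lemma 1.** *The second condition in (3) is equivalent to $J(B_1)+J(B_2)<\infty$, and it implies $m<\infty$.*

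*Proof.* The last claim follows from $J(S_1)\ge m\,\mathrm E\min\{1,S_1^2\}$. Clearly $J(B_i)\ge J(S_i)$. Considering the first repair gives $J(B_i)\ge(1-\mathrm Ee^{-\beta_iS_i})J(R_i)$.

For the converse, let $\theta>0$, $y=\theta^{-1/2}$ and $g(x)=\min\{1,\theta x^2\}=\theta(x\wedge y)^2$. The variable $B_i\wedge y$ is at most $S_i$ plus the sum of the repair times, each truncated at $y$. Given $S_i$, that sum is compound Poisson. Hence
$$\mathrm E[g(B_i)\mid S_i]\le\min\{1,\ \theta\rho_i^2S_i^2+\beta_iS_i\,\mathrm Eg(R_i)\}\le\rho_i^2g(S_i)+\beta_iS_i\,\mathrm Eg(R_i).$$
Taking $\theta=\bar F(t)$ and integrating yields $J(B_i)\le\rho_i^2J(S_i)+\beta_i\mu_{i,1}J(R_i)$, with $0\cdot\infty=0$. ∎

If $F$ is non-arithmetic, fix $h\in(0,1]$ and call any interval $(x,x+h]$ with $x\ge0$ a *target*. If $F$ is arithmetic, a target is a nonnegative integer.

**Lemma 2.** *Let $m<\infty$. There are numbers $\varepsilon_k\to0$ such that a schedule started at $0$ misses any given $k$ disjoint targets with probability at most $\varepsilon_k$.*

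*Proof.* A target $H$ is hit with probability at least $U(H)/u_1$. By Blackwell's theorem there are $c_0>0$ and $L$ such that this is at least $c_0$ for every target in $[L,\infty)$.

Fix $j$. Uniformly in $x\ge0$, the first renewal after $x$ exceeds $x+L'$ with probability at most $u_1\sum_{i\ge0}\bar F(L'+i)$. Choose $L'$ to make this at most $j^{-2}$. If $k$ is large enough, any $k$ disjoint targets include $j$ that lie in $[L,\infty)$ and are separated by gaps of at least $L+L'$. Let $d_i$ be the probability of missing the first $i$ of these. Restarting at the first renewal after the $i$th gives $d_{i+1}\le(1-c_0)d_i+j^{-2}$. Thus $d_j\le(1-c_0)^j+1/j$, which is small for large $j$. ∎

When $F$ is arithmetic, all attempts of a call have the same *phase* in $\mathbb T=\mathbb R/\mathbb Z$. The server can then be idle, and place outgoing calls, at some phases while a large backlog waits at others. The next lemma will show that the total backlog still decreases. In it, $s$ stands for the rate of service starts at each phase, $p$ for the idle fraction, and $\Gamma$ for the set of backlogged phases.

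Let $\ell$ be Lebesgue measure on $\mathbb T$, and write $|s|$ for the mass of a nonnegative measure $s$. Put
$$\varphi_i(x)=\sum_{j\ge0}\Pr[B_i>x+j],\qquad 0\le x<1,$$
so that $0\le\varphi_i\le1+b_i$ and $\int\varphi_i\,d\ell=b_i$.

**Lemma 3.** *Let $\sigma_1<1$. There is $c\in(0,1/b_1-\lambda]$ with the following property. Suppose that a finite measure $s\ge0$ and a bounded function $p\ge0$ on $\mathbb T$ satisfy*
$$p+s*\varphi_1+\alpha\,p*\varphi_2=1\quad\text{a.e.}\tag{4}$$
*Then $p$ has a version of bounded variation. If, for this version and some nonempty closed set $\Gamma$,*
$$s=\lambda\ell\ \text{ on }\mathbb T\setminus\Gamma,\qquad p(x-)\le s(\{x\})\ \text{ for all }x\in\Gamma,\tag{5}$$
*then $|s|\ge\lambda+c$.*

*Proof.* Let $G_i$ be the law of $B_i$ modulo $1$, and let $\zeta=\lambda\ell-s$. The distributional derivative of $\varphi_i$ on $\mathbb T$ is $\delta_0-G_i$. So (4) gives
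$$\partial p=\zeta-\zeta*G_1-\alpha(p-p*G_2)\ell.\tag{6}$$
This is a finite signed measure, which proves the first claim. We take $p$ left-continuous.

For Fourier coefficients we have $2\pi\mathrm ij\,\hat\varphi_i(j)=1-\hat G_i(j)$. Suppose that $1+\alpha\hat\varphi_2(j)=0$. Then $2\pi\mathrm ij+\alpha(1-\hat G_2(j))=0$. Since $|\hat G_2|\le1$, taking real parts forces $\alpha(1-\hat G_2(j))=0$, and so $j=0$. But $1+\alpha\hat\varphi_2(0)=1+\sigma_2\neq 0$. As $\hat\varphi_2(j)\to0$, it follows that
$$\inf_j|1+\alpha\hat\varphi_2(j)|>0.\tag{7}$$

The positive part of $\zeta$ has a density $f\le\lambda$, which vanishes a.e. outside $\Gamma$. By (5), $p=0$ on $\Gamma$ except at countably many points. Since $p\ge0$, also $p'=0$ a.e. on $\Gamma$. Take absolutely continuous parts in (6) and use $\zeta*G_1\le(f*G_1)\ell$. This gives $0\ge f-f*G_1$ a.e. on $\{f>0\}$, and hence $f\le f*G_1$ a.e. on $\mathbb T$. Both sides have the same integral, so $f=f*G_1$.

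Consequently, if $j\ne0$ and $\hat f(j)\ne0$, then $\hat G_1(j)=1$ and $\hat\varphi_1(j)=0$. By (4) and (7), $\hat p(j)=0$ for such $j$. Parseval's identity now yields
$$0=\int fp\,d\ell=\int f\,d\ell\int p\,d\ell .$$
If $p=0$ a.e., integrating (4) gives $|s|=1/b_1$.

Otherwise $f=0$, so $w=s-\lambda\ell$ is a nonnegative measure. The function $g=p-P_0$ satisfies $g+\alpha g*\varphi_2=-w*\varphi_1$, and $\|w*\varphi_1\|_\infty\le(1+b_1)|w|$. By (7), $\|g\|_2\le\kappa|w|$. Therefore
$$\|g\|_\infty\le(1+b_1)|w|+\alpha\|\varphi_2\|_2\|g\|_2\le\kappa_0|w|,$$
where $\kappa_0$ depends only on the model. At any $x\in\Gamma$ we obtain $P_0-\kappa_0|w|\le p(x-)\le s(\{x\})\le|w|$. So $c=\min\{1/b_1-\lambda,\ P_0/(1+\kappa_0)\}$ has the required property. ∎

### 3.2 Draining of a large orbit

**Lemma 4.** *Let $\sigma_1<1$ and $m<\infty$. There are $a\ge2$, $\eta\in(0,1/2]$ and $n_1\ge1$ such that, for every real $n\ge n_1$,*
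$$\mathrm E[N(an)^2]\le n^2/64$$
*from every initial state with $V(0)\le n$, $N(0)\le n$ and at most $\eta n$ residual retrial times greater than $n$.*

*Proof.* Take an integer $a\ge2+(1+\lambda)/c$, with $c$ from Lemma 3. If the claim is false, the inequality fails along a sequence $n\to\infty$ of initial states with $V(0),N(0)\le n$ and only $o(n)$ residuals greater than $n$. The variables $N(an)^2/n^2$ are uniformly integrable, because $N(an)$ is at most $n$ plus a Poisson variable of mean $\lambda an$. It is therefore enough to find a subsequence along which $N(an)/n\to0$ a.s., all systems being placed on one probability space.

*Step 1: laws of large numbers.* Define the following measures on $\mathbb T$ by reducing times modulo $1$ and dividing the mass by $n$.

- $\Sigma^n_t$ and $O^n_t$ count the starts of incoming and outgoing services in $(0,nt]$.
- $I^n_t$ measures the idle time in $(0,nt]$.
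- $Q^n_t$ counts the next attempts of the calls in orbit at time $nt$.

Write $[H]_r^t=H_t-H_r$ and $\Phi_ig(x)=\mathrm E\int_0^{B_i}g(x+u)\,du$. With probability tending to one, at most $\kappa n$ services start in $(0,an]$. For continuous $g$ on $\mathbb T$ and $1\le r<t\le a$, we claim that
$$O^n_t(g)=\alpha I^n_t(g)+o_P(1),\tag{8}$$
$$\big[I^n(g)+\Sigma^n(\Phi_1g)+O^n(\Phi_2g)\big]_r^t=(t-r)\ell(g)+o_P(1),\tag{9}$$
$$Q^n_t(g)=Q^n_0(g)+\lambda t\,\ell(g)-\Sigma^n_t(g)+o_P(1).\tag{10}$$
If $F$ is non-arithmetic, (10) is claimed only for $g=1$.

The error in (8) is a martingale with variance $O(1/n)$. Relation (10) follows from conservation of calls and the law of large numbers for the arrivals.

For (9), split $\int_{nr}^{nt}g(u)\,du$ over idle and holding periods. The initial service has ended by time $n$. The services straddling the endpoints contribute $o_P(n)$, since the maximum of $\kappa n$ holding times is $o_P(n)$. A type-$i$ service that starts at $u$ and lasts $B$ contributes $\Phi_ig(u)$ plus a martingale difference bounded by $\|g\|_\infty(B+b_i)$. These differences are uniformly integrable. By truncation and Doob's inequality, the maximum modulus of their first $\kappa n$ partial sums is $o_P(n)$. This proves (9).

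Fix $r,t$ and $h$. A call that is in orbit throughout $[nr,nt]$ is *exceptional* if it had an initial residual greater than $n$, or if the idle times in $[nr,nt]$ contain at least $\sqrt n$ disjoint targets. Here targets are measured from the call's first attempt after time $0$. In the arithmetic case they are thus the times that have the phase of the call.

Condition on the arrival times and take a call whose first attempt occurs by time $nr$. Its schedule is independent of the system from which it has been deleted. By (D) and Lemma 2, the probability that it stays in orbit through $nt$ while there are $\sqrt n$ such idle targets is at most $\varepsilon_{\lceil\sqrt n\rceil}$. Hence
$$n^{-1}\,\#\{\text{exceptional calls}\}=o_P(1).\tag{11}$$

*Step 2: passage to the limit.* Choose a subsequence along which the bound $\kappa n$ eventually holds a.s. and the errors in (8)–(11) vanish a.s. We require this for all rational $r,t,h$ and for $g$ in a countable dense set containing $1$. Fix such an outcome. By compactness, any further subsequence has a subsequence along which $Q^n_0$, $\Sigma^n_t$ and $I^n_t$ converge weakly for all rational $t\in[1,a]$. Denote the limits by $Q_0,\Sigma_t,I_t$.

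The limits $\Sigma_t$ and $I_t$ increase in $t$. By (9), $[I]_r^t\le(t-r)\ell$ and $[\,|\Sigma|\,]_r^t\le(t-r)/b_1$. They therefore extend continuously to real $t$ and disintegrate as
$$[\Sigma]_r^t=\int_r^ts_u\,du,\qquad [I]_r^t=\int_r^t(p_u\ell)\,du,$$
with finite measures $s_u\ge0$ and functions $0\le p_u\le1$. By (8) and (9), the pair $(s_t,p_t)$ satisfies (4) for a.e. $t$.

Put $Q_t=Q_0+\lambda t\ell-\Sigma_t$ and $q(t)=Q_t(\mathbb T)$. The function $q$ is nonnegative and Lipschitz, $q(1)\le1+\lambda$, and $q(t)=\lim N(nt)/n$ for rational $t$. We shall show that
$$q'(t)\le-c\quad\text{for a.e. }t\in(1,a)\text{ with }q(t)>0.\tag{12}$$
By the choice of $a$, this gives $q(a)=0$ for every such limit, which proves the lemma.

*Step 3: non-arithmetic $F$.* Let $q(t)>0$. Choose rational $r<t<r'$ with $q(r)>[\,|\Sigma|\,]_r^{r'}$. Then order $n$ calls stay in orbit throughout $[nr,nr']$. By (11), for large $n$ one of them is not exceptional. The idle set in $[nr,nr']$ thus contains fewer than $\sqrt n$ disjoint half-open intervals of length $h$. It has at most $\kappa n+1$ components, so its measure is at most $h(\sqrt n+\kappa n+1)$.

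Letting $n\to\infty$ and then $h\to0$ gives $[I]_r^{r'}=0$. By (8) and (9), $q'=\lambda-1/b_1\le-c$ on $(r,r')$.

*Step 4: arithmetic $F$.* Now $Q_t\ge0$, and $Q^n_t\to Q_t$ weakly for rational $t$. For a.e. $t$, (4) holds, and the $\Sigma$- and $I$-masses of $\mathbb T$ and of all arcs with rational endpoints are differentiable at $t$, with derivatives given by $s_t$ and $p_t\ell$. Fix such a $t$ with $q(t)>0$, and let $\Gamma$ be the support of $Q_t$. We verify (5).

If a rational arc $H$ is disjoint from $\Gamma$, then $u\mapsto Q_u(H)$ has a minimum at $t$. So $s_t(H)=\lambda\ell(H)$, and the first part of (5) follows.

Next let $\phi\in\Gamma$, and take rationals $x,y,z$ with $x<y<\phi<z<x+1$. Choose a continuous $0\le g\le1$ that vanishes outside the arc $(y,z)$ and has $Q_t(g)>0$. For rational $r<t<r'$ close to $t$ we have $Q_r(g)>[\Sigma(g)]_r^{r'}$. So for large $n$ some non-exceptional call with phase in $(y,z)$ stays in orbit throughout $[nr,nr']$. The server is idle at fewer than $\sqrt n$ times of that phase in $[nr,nr']$.

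Hence, for all but $\sqrt n$ of the integers $j$ with $[j+x,j+z]\subset[nr,nr']$, idleness at some time in $(j+x,j+y)$ implies a service start in $[j+x,j+z]$. It follows that
$$\frac{[I^n((x,y))]_r^{r'}}{y-x}\le\big[(\Sigma^n+O^n)([x,z])\big]_r^{r'}+o(1).$$
The arc on the left is open and the arc on the right is closed, so the inequality passes to the weak limit. Divide by $r'-r$ and let $r,r'\to t$ to obtain
$$\frac1{y-x}\int_x^yp_t\,d\ell\le s_t([x,z])+\alpha(z-x).$$
Letting $x,y,z\to\phi$ gives $p_t(\phi-)\le s_t(\{\phi\})$. Lemma 3 now yields $q'(t)=\lambda-|s_t|\le-c$, which is (12). ∎

### 3.3 Proof of sufficiency

Assume (3). By Lemma 1, $m<\infty$. Take $a,\eta,n_1$ from Lemma 4, and let $n_0\ge n_1$ be a large number. Until $n_0$ is fixed in Step 4, the constants $\kappa$ do not depend on it.

*Step 1: observation times.* Put $t_0=0$, $Z_0=n_0$ and $t_{k+1}=t_k+aZ_k$, where for $k\ge1$
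$$Z_k=\min\big\{z\ge\max(n_0,\ Z_{k-1}/2,\ V_k):\ N_k(az)\le z\big\}.$$
Here $V_k=V(t_k)$, and $N_k(x)$ is the number of calls in orbit at $t_k$ with residual at most $x$. The minimum exists because $N_k$ is bounded and nondecreasing. Let $\mathcal G_k$ be the history up to $t_k$.

*Period $k$* is $(t_k,t_{k+1}]$, and its length is at least $2$. Its *participants* are the calls that attempt during it. They consist of at most $Z_k$ calls from the orbit and a Poisson number, of mean $\lambda aZ_k$, of new calls. Let $X_{k+1}$ be the number of participants in orbit at $t_{k+1}$.

*Step 2: long intervals end at a low rate.* Call a retrial interval *long* if it begins in some period $k$, ends after $t_{k+1}$, and has length greater than $Z_k/2$. For a deterministic bounded interval $H$, let $Y(H)$ count the long intervals that end in $H$. We claim that
$$\mathrm Ee^{Y(H)}\le e^{\delta(|H|+1)},\qquad\delta=4(e-1)(1+\lambda a)u_1\,\mathrm E[A;A>n_0/2].\tag{13}$$

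Let $Y_k$ be the contribution of period $k$ to $Y(H)$. For an interval $H'$ put
$$w_k(H')=|H'\cap(t_k,t_{k+1}]|+\mathbf 1\{H'\cap(t_k,t_{k+1}]\ne\emptyset\}.$$
The schedule of a participant contains at most one interval that could count in $Y_k$. Given $\mathcal G_k$ and the arrival times, the schedules are independent. By (2), each contains such an interval with probability at most
$$\theta_k=u_1\int_{x>Z_k/2}w_k(H-x)\,F(dx).$$
Therefore
$$\mathrm E[e^{Y_k}\mid\mathcal G_k]\le e^{\xi_k},\qquad \xi_k=(e-1)(1+\lambda a)Z_k\theta_k .$$
On the range of integration, $Z_k<2x$ and $x>n_0/2$. Moreover $\sum_kw_k(H-x)\le2|H|+2$. So $\sum_k\xi_k\le\delta(|H|+1)$ on every sample path. Fatou's lemma, applied to the supermartingale $\exp\sum_{j<k}(Y_j-\xi_j)$, gives (13).

From now on let $n_0$ be so large that $\delta\le\eta/(2a)$. For integers $i\ge0$ put
$$\Delta_i=\eta^{-1}\sup\big\{Y([i,i+1+az]):\ z\ge1,\ Y([i,i+1+az])>\eta z\big\},$$
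with $\sup\emptyset=0$. If $\Delta_i>x$, then $Y([i,i+1+aj])>\eta(j-1)$ for some integer $j\ge x$. By (13) and Markov's inequality,
$$\Pr[\Delta_i>x]\le\kappa e^{-\eta x/2}.\tag{14}$$
With $D_k=\Delta_{\lfloor t_k\rfloor}$ we have
$$Y((t_k,t_k+az])\le\eta\max(z,D_k)\qquad\text{for all }z\ge1.\tag{15}$$

*Step 3: a recursion for $Z_k$.* Consider an interval that is running at $t_k$ and is not long. If it began in period $j$, its length is at most $Z_j/2\le Z_{j+1}$, so it ends before $t_{j+2}$. Hence $j=k-1$, its call is counted in $X_k$, and its residual is at most $Z_k$.

By (15), it follows that $N_k(az)\le X_k+\eta\max(z,D_k)$. Since $\eta\le1/2$,
$$Z_k\le\max(n_0,\ Z_{k-1}/2,\ V_k,\ 2X_k,\ D_k),\qquad k\ge1.\tag{16}$$

Let $\mathcal E_k\in\mathcal G_k$ be the event that more than $\eta Z_k$ residuals at time $t_k$ lie in $(Z_k,aZ_k]$. These residuals belong to long intervals, so (15) gives
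$$n_0\le Z_k<D_k\quad\text{on }\mathcal E_k.\tag{17}$$
Outside $\mathcal E_k$, apply Lemma 4 with $n=Z_k$ to the participants of period $k$. On $\mathcal E_k$, bound $X_{k+1}$ by the number of participants. For $r=1,2$ this yields
$$\mathrm E[(2X_{k+1})^r\mid\mathcal G_k]\le4^{-r}Z_k^r+\kappa Z_k^r\mathbf 1_{\mathcal E_k}.\tag{18}$$

Fix $T\ge1$, and let $\sum'$ denote summation over the $k\ge0$ with $t_k\le T$. The integers $\lfloor t_k\rfloor$ are distinct. The services in progress at different $t_k$ are also distinct, because $t_{k+1}-t_k>V_k$. The number of services of each type begun by time $T$ is at most the number of points of the corresponding Poisson process, which is independent of the holding times. So for nondecreasing $g$ with $g(0)=0$,
$$\mathrm E\sum\nolimits'g(D_k)\le2T\sup_i\mathrm Eg(\Delta_i),\qquad \mathrm E\sum\nolimits'g(V_k)\le T\big(\lambda\mathrm Eg(B_1)+\alpha\mathrm Eg(B_2)\big).\tag{19}$$

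*Step 4: small states are frequent.* Call $k$ *low* if $Z_k=n_0$, and let $L_T$ count the low $k$ with $t_k\le T$. By (16), for $k\ge1$,
$$Z_k\le n_0\mathbf 1\{k\text{ low}\}+\tfrac12Z_{k-1}+2X_k+V_k\mathbf 1\{V_k>n_0\}+D_k\mathbf 1\{D_k>n_0\}.$$
Sum over $k$, noting that $\{t_k\le T\}\subset\{t_{k-1}\le T\}\in\mathcal G_{k-1}$. From (14) and (17)–(19),
$$\mathrm E\sum\nolimits'Z_k\le n_0\,\mathrm EL_T+\tfrac34\,\mathrm E\sum\nolimits'Z_k+\omega(n_0)T,$$
where $\omega(n_0)$ does not depend on $T$ and tends to $0$ as $n_0\to\infty$.

The left side is finite. Indeed, there are at most $T+1$ terms, and by induction each is at most the largest of $n_0$, the number of arrivals in $[0,T]$, and the holding times begun by $T$. Also $a\sum'Z_k>T$. Now fix $n_0$ with $\omega(n_0)\le1/(8a)$. Then
$$\mathrm EL_T\ge c_1T,\qquad c_1=1/(8an_0).\tag{20}$$

*Step 5: a truncated second moment.* At a low time the orbit may still contain calls with very large residuals. To control them, fix $y>0$. Put $\chi_k=1$ if $k$ is low, and $\chi_k=\chi_{k-1}\mathbf 1\{V_k\le y\}$ otherwise. Then $\chi_k$ is $\mathcal G_k$-measurable, and (16) gives
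$$\chi_kZ_k^2\le n_0^2+\chi_{k-1}\big(\tfrac14Z_{k-1}^2+4X_k^2\big)+(V_k\wedge y)^2+D_k^2,\qquad k\ge1 .$$
For $t_k\le T$, the variable $\chi_kZ_k$ is at most the largest of $n_0$, $y$ and the number of arrivals in $[0,T]$. We may therefore sum and absorb terms as in Step 4. This gives
$$\mathrm E\sum\nolimits'\chi_kZ_k^2\le\kappa T\big(1+\mathrm E(B_1\wedge y)^2+\mathrm E(B_2\wedge y)^2\big),\tag{21}$$
with $\kappa$ independent of $y$ and $T$. In addition, by (2),
$$\mathrm E[\#\{\text{intervals longer than }x\text{ begun in period }k\}\mid\mathcal G_k]\le(1+\lambda a)Z_k\,u_1(aZ_k+1)\bar F(x)\le\kappa Z_k^2\bar F(x).\tag{22}$$

Divide the periods into *blocks*, starting a new block at each low index. For each block, let $\hat A$ be the greatest length of an interval begun in one of its periods $k$ with $t_k\le T$, or $0$ if there is none. Let $\Pi(x)$ count the blocks with $\hat A>x$.

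Such a block contains an index $k$ with $t_k\le T$ for which either $V_k>y$, or $\chi_k=1$ and an interval longer than $x$ begins in period $k$. Apply (19), (21) and (22) with $y=\bar F(x)^{-1/2}$. We obtain
$$\mathrm E\Pi(x)\le\kappa T\psi(x),\qquad\psi(x)=\bar F(x)+\sum_{i=1}^2\mathrm E\min\{1,B_i^2\bar F(x)\}.\tag{23}$$
This holds trivially when $\bar F(x)=0$. By Lemma 1, $\psi$ is integrable.

*Step 6: reaching the empty state.* Let $K\ge n_0$ be an integer. Suppose that $k$ is low, $t_k\le T$, and some residual at $t_k$ exceeds $K$. The corresponding interval began in an earlier block. If that block ends at time $t_*$, then $t_k\in[t_*,t_*+\hat A-K)$. Each block thus accounts for at most $(\hat A-K+1)^+$ such indices. By (23), their expected total number is at most
$$\int_{K-1}^\infty\mathrm E\Pi(x)\,dx\le\kappa T\int_{K-1}^\infty\psi(x)\,dx .$$

Combine this with (14), (19) and (20). For a large $K$, independent of $T$, there are on average at least $c_1T/2$ low times $t_k\le T$ at which $D_k\le K$ and all residuals are at most $K$. At such a time $V_k\le n_0$. At most $n_0$ calls have residual at most $n_0$, and by (15) there are at most $\eta K$ other calls. The state therefore lies in
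$$\mathcal B=\{V\le K,\ N\le2K,\ \text{all residuals}\le K\}.$$

Choose $d\ge K$ and $d_0>0$ with $\Pr[d_0\le A\le d]>0$ and $\Pr[B_1\le d]>0$, and put $d'=K+4Kd$. From any state in $\mathcal B$, the following three events occur together with probability bounded away from zero.

- Neither Poisson process has a point in the next $d'+1$ time units.
- The next $2K$ incoming holding times are at most $d$.
- The next $\lceil d'/d_0\rceil+1$ intervals in the schedule of each orbiting call lie in $[d_0,d]$.

The orbiting calls are then served one by one, with idle gaps of at most $d$. So the system is empty from time $d'$ to time $d'+1$.

The times $t_k$ are at least $2$ apart. The Markov property thus gives $\int_0^{T+d'+1}P_\emptyset(t)\,dt\ge c_2T$ for some $c_2>0$ and all $T\ge1$. By (1), $\mathrm E\tau<\infty$. ∎

### 3.4 Proof of necessity

Let $\mathrm E\tau<\infty$. At the end of each cycle all arrivals have been served. By the strong law, incoming calls therefore hold the server for a long-run fraction $\sigma_1$ of the time. The system is empty for a positive fraction of the time, so $\sigma_1<1$.

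The first service of a cycle is of type $1$ with positive probability, and likewise of type $2$ if $\alpha>0$. Condition on its type and on its holding time $x$, and let $t\ge x$. A call that arrives $u$ time units before this service ends can begin at most one interval longer than $t$ during the service. It does so with probability $U([0,u))\bar F(t)$. The number of such calls is thus Poisson with mean $\lambda\bar F(t)\int_0^xU([0,u])\,du$. If there is at least one, then $\tau>t$.

For $t<x$ we have $\tau>t$ in any case. Since $1-e^{-v}\ge\frac12\min\{1,v\}$, we conclude that
$$\int_0^\infty\mathrm E\min\Big\{1,\ \lambda\bar F(t)\int_0^{B_i}U([0,u])\,du\Big\}dt<\infty,\qquad i=1,2.$$
The bound $U([0,u])\ge1$ shows that $m<\infty$. The bound $U([0,u])\ge u/m$ then shows that $J(B_i)<\infty$. Lemma 1 gives (3). ∎

### 3.5 Limiting behavior

If (3) holds, $(C(t),N(t))$ is regenerative, with an absolutely continuous cycle length of finite mean. Its law therefore converges in total variation.

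Suppose that (3) fails, so that $P_\emptyset(t)\to0$. We first show that $\Pr[N(t)=0]\to0$. If $N(t)=0$ and $V(t)>0$, the current service left the orbit empty when it began, and no call has arrived since. So, for fixed $x<t$, either there is no arrival in $(t-x,t]$, or some service begins in $[t-x,t]$ and leaves the orbit empty.

Choose $d$ with $\Pr[B_i\le d]\ge1/2$ for both types. Given the first such service start, the system is empty at time $t+d$ with probability at least $\frac12e^{-(\lambda+\alpha)(x+d)}$. Hence
$$\Pr[N(t)=0]\le P_\emptyset(t)+e^{-\lambda x}+2e^{(\lambda+\alpha)(x+d)}P_\emptyset(t+d).$$
Let $t\to\infty$ and then $x\to\infty$.

Next, the schedules of the calls arriving in $[0,t]$ form a Poisson process of finite intensity. Let $\Lambda_t$ be the intensity of the random set of schedules that avoid the idle times in $[0,t]$. We use the multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4). It states that the expected sum of a nonnegative functional over ordered $k$-tuples of distinct points equals its expectation with $k$ points added, integrated over those points against the intensity.

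By (D), apart from a null set of ties, $k$ added calls make up the whole orbit at time $t$ exactly when the original orbit is empty and their schedules avoid the original idle times. In that case $\Lambda_t$ is unchanged. Thus, for measurable $g\ge0$,
$$\mathrm E[g(\Lambda_t);N(t)=k]=\frac1{k!}\,\mathrm E[g(\Lambda_t)\Lambda_t^k;N(t)=0].$$
Summing over $k$ gives $\mathrm Eg(\Lambda_t)=\mathrm E[g(\Lambda_t)e^{\Lambda_t};N(t)=0]$. Together the two identities show that
$$\Pr[N(t)=k]=\mathrm E\big[e^{-\Lambda_t}\Lambda_t^k/k!\big].$$
The case $k=0$ implies that $\Lambda_t\to\infty$ in probability. Hence $\Pr[N(t)=k]\to0$ for every $k$. This completes the proof of Theorem 1. ∎

## 4 Performance and reliability analysis

Throughout this section (3) is assumed, and $(C,N)$ has the limiting distribution.

### 4.1 Mean orbit size and waiting time

**Theorem 2.** *Under (3), $\mathrm E[N]<\infty$ if and only if $\mathrm EX^2<\infty$ for every $X\in\mathcal D$.*

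*Proof.* Since $\mathrm EB_i^2=\rho_i^2\mu_{i,2}+\beta_i\mu_{i,1}\gamma_{i,2}$, the condition says that $\mathrm EB_1^2+\mathrm EB_2^2<\infty$. If it holds, let $y\to\infty$ in (21) to get $\mathrm E\sum'Z_k^2\le\kappa T$. Integrating (22) over $x$ bounds the conditional expected total length of the intervals begun in period $k$ by $\kappa mZ_k^2$. Hence $\mathrm E\int_0^TN(t)\,dt\le\kappa T$, and so $\mathrm E[N]<\infty$.

Conversely, the calls that arrive during a first service of length $x$ spend an expected total time of at least $\lambda x^2/2$ in orbit. If $\mathrm EB_i^2=\infty$ for some $i$, then $\mathrm E[N]=\mathrm E\int_0^\tau N(t)\,dt\,/\,\mathrm E\tau=\infty$. ∎

By Little's law the mean waiting time in orbit is $\mathrm E[N]/\lambda$, so the same test applies to it. The retrial time need not have a second moment.

### 4.2 Server availability and failure frequency

Once stability is known, the usual balance argument applies. Incoming services begin at long-run rate $\lambda$, and outgoing ones at rate $\alpha\Pr[C=0]$. Hence $\Pr[C=0](1+\sigma_2)+\sigma_1=1$, and
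$$\Pr[C=0]=P_0,\qquad\Pr[C=1]=\lambda\mu_{1,1},\qquad\Pr[C=2]=\alpha P_0\mu_{2,1}.$$
The availability $P_a=\Pr[C\le2]$ and the long-run number of failures per unit time $P_f$ are therefore
$$P_a=\lambda\mu_{1,1}+(1+\alpha\mu_{2,1})P_0,\qquad P_f=\lambda\mu_{1,1}\beta_1+\alpha\mu_{2,1}\beta_2P_0.\tag{24}$$
Senthil Kumar et al. (2015) found these expressions for exponential retrials. They remain valid for every $F$ that satisfies (3).

## 5 Examples and discussion

**Corollary 1.** *Let $\sigma_1<1$.*

1. *Suppose that, for some $q\in[1,2]$, $\mathrm EA^q<\infty$ and $\mathrm EX^{2/q}<\infty$ for all $X\in\mathcal D$. Then the system is stable.*
2. *Suppose that, for some $X\in\mathcal D$ and $c_0,p,q>0$ with $pq\le2$, we have $\Pr[X>t]\ge c_0t^{-p}$ and $\bar F(t)\ge c_0t^{-q}$ for all large $t$. Then $N(t)\to\infty$ in probability.*

*Proof.* For $x>0$ and $v=x^{2/q}$,
$$\int_0^\infty\min\{1,x^2\bar F(t)\}\,dt\le v+x^2v^{1-q}\,\mathrm EA^q=(1+\mathrm EA^q)\,x^{2/q}.$$
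This proves part 1. In part 2, for large $t$ the integrand of $J(X)$ is at least $\Pr[X>c_0^{-1/2}t^{q/2}]$. This is at least a positive multiple of $t^{-pq/2}$, so $J(X)=\infty$. ∎

With $q=2$, part 1 shows that $\sigma_1<1$ is the exact criterion for every retrial law of finite variance, including deterministic redialing. The exponential case is the criterion of Senthil Kumar et al. (2015). With $q=1$, it shows that the exact criterion is $\sigma_1<1$ and $m<\infty$ whenever the service and repair times have finite variance.

Between these cases the tails interact. Suppose that the heaviest tail in $\mathcal D$ is Pareto with index $p>1$, and that $F$ is Pareto with index $q>1$. If $pq>2$, part 1 applies with any exponent in $[1,2]\cap(2/p,q)$. Together with part 2, this shows that the system is stable exactly when
$$\sigma_1<1\quad\text{and}\quad pq>2 .$$

As a numerical illustration, take $\lambda=1.2$, $\alpha=0.4$, $\mu_{1,1}=\mu_{2,1}=0.1$, $\gamma_{1,1}=\gamma_{2,1}=0.2$ and $(\beta_1,\beta_2)=(0.4,0.5)$. Then $\sigma_1=0.1296$. Let $S_1,S_2,R_1$ be exponential, and let $R_2$ be Pareto with index $3/2$.

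| Retrial law, with mean 1 | Behavior |
|---|---|
| Exponential or deterministic | Stable |
| Pareto with $q>4/3$ | Stable |
| Pareto with $1<q\le4/3$ | $N(t)\to\infty$ in probability |

In the stable cases (24) gives $P_a\approx0.987$ and $P_f\approx0.065$. In the last case the instability comes from repairs during outgoing calls, which do not enter $\sigma_1$ at all.

Finally, take $\alpha=\beta_1=0$ and $\sigma_1<1$, with Pareto service and retrial times satisfying $pq\le2$. By Theorem 1, for each $k$ only $o_P(n)$ of the first $n+k$ Poisson arrivals find at most $k$ calls in the system. By level crossing, only $o_P(n)$ of the first $n$ departures leave at most $k$ calls behind. The orbit size at departures therefore has no proper limit law. So Theorem 1 of Kernane (2008) needs an additional hypothesis, even when all means are finite.

## 6 Conclusion

We have determined the stability region of the unreliable $M/G/1$ retrial queue with two-way communication for an arbitrary retrial law, assuming only finite mean service and repair times. The load condition has to be supplemented by an integral test that couples the retrial tail with the square of each service and repair time. Outside this region the orbit size diverges in probability. Natural next questions are the form of the test with several servers, where one long call no longer blocks the system, and its extension to non-Poisson input.
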